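# Conditional Inference for Combined Cross-Section and Time Series near a Unit Root, and Why the Date of the Cross-Section Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-section that cannot identify the persistence of an aggregate shock is often combined with a time series. With stationary shocks, the resulting $t$-ratios are normal conditionally on the shock at the date of the cross-section, wherever that date lies. We ask whether the date matters near a unit root. The shock is a local-to-unity AR(1) with a fixed initial condition and a known smooth innovation density. The cross-section is a random sample given the shock, with size $n$ of the order of the squared length of the series. We bound the precision of every $t$-ratio that is conditionally normal over a range of local parameters. Observations after the cross-section enter the bound with their full Fisher information, and earlier ones only with its excess over the Gaussian value. For bounded local parameters, the better of two explicit statistics attains the bound up to a constant. Hence a conditionally normal $t$-ratio with a root-$n$ standard error exists if and only if a positive fraction of the series follows the cross-section or the innovations are not Gaussian.

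## 1 Introduction

Empirical work on forward looking agents commonly pairs a recent survey with a long record of aggregate data. The survey reflects one realization of the aggregate shock, and the record supplies its law of motion. Hahn, Kuersteiner and Mazzocco (2022, henceforth HKM) provide the limit theory for this practice. As in Andrews (2005), their inference holds conditionally on the common shock. In stationary models the Murphy and Topel (1985) $t$-ratio is standard normal given that shock, whether the time series mostly precedes the survey or mostly follows it.

For a near unit root, HKM place the cross-section at the start of the series. They obtain a nonstandard limit, observe that a pivotal statistic is not readily available, and outline a Bonferroni procedure. In this paper we let the date of the cross-section vary. We ask how much an observation before that date is worth, compared with one after it.

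Our first contribution is an information bound. In the model of Section 3, let the innovations have unit variance and Fisher information $1+\lambda$, so that $\lambda=0$ exactly when they are Gaussian. For any conditionally normal $t$-ratio, later observations count with weight $1+\lambda$ and earlier ones with weight $\lambda$. A Gaussian history therefore adds nothing to the bound. The reason is that, given its end point, it cannot distinguish a root from its reciprocal.

Our second contribution is to construct two $t$-ratios, the better of which attains the bound up to a constant for bounded local parameters. The first uses only later observations. It has no tuning parameter and is valid for martingale difference innovations along all stationary and near unit root sequences. It supplies the pivotal statistic missing in HKM, provided that the cross-sectional error is asymptotically normal given the whole aggregate path. The second uses only the non-Gaussian part of the score. We also show that, with a Gaussian series ending at the cross-section, tolerating a small size distortion recovers little precision.

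Conditioning on the last observation has a long history in forecasting; see Phillips (1979), Gospodinov (2002), and Beutner, Heinemann and Smeekes (2021), who justify it under weak dependence. Jansson and Moreira (2006) and Crump (2008) condition on the observed information, which is a different statistic. The intervals of Mikusheva (2007) and Andrews, Li and Zheng (2026) have unconditional coverage. The instruments of Phillips and Magdalinos (2009) restore normality at a slower rate. To our knowledge, this literature contains neither an information bound given the common shock nor a criterion for the existence of a conditional $t$-ratio.

Several of our ingredients are known. Ornstein–Uhlenbeck bridges do not depend on the sign of the drift (see Fitzsimmons, 1998, and Barczy and Kern, 2013). Weiss (1975) links the time reversibility of autoregressions to Gaussianity. The non-Gaussian limit experiment appears in Jeganathan (1995) and Jansson (2008), and its mixed normal component parallels Hansen (1995). Our first statistic combines the sign instrument of So and Shin (1999), stopping as in Lai and Siegmund (1983), and variance spending as in Fisher (1998). The bound uses a two-point comparison in the spirit of Chapman and Robbins (1951), and analytic continuation as in Linnik (1968).

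We begin with an example in Section 2 and state the model in Section 3. Section 4 gives the bound, Section 5 the two statistics, and Section 6 the results on approximate normality. Proofs are in the Appendix.

## 2 Investment under a Persistent Aggregate Shock

Let aggregate productivity follow $\nu_t=\rho\nu_{t-1}+\eta_t$ for $t=1,\dots,\tau$, with $\nu_0$ fixed and $\eta_t$ iid $N(0,\sigma^2)$. Firms are surveyed at the last date, when scaled productivity is $\zeta_\tau=\nu_\tau/\sqrt\tau$. Investment responds to the expected present value of productivity,
$$y_i=\theta+\frac{\zeta_\tau}{1-\beta\rho}+u_i,\qquad i=1,\dots,n.$$
The $u_i$ are iid $N(0,1)$ and independent of the series, and the discount factor $\beta<\min(\rho,1/\rho)$ is known. The survey identifies $\theta$ only once $\rho$ is known.

Given $\zeta_\tau=v$, the density of $(\nu_1,\dots,\nu_{\tau-1})$ is proportional to
$$\exp\Big\{-\frac{1+\rho^2}{2\sigma^2}\sum_{t=1}^{\tau-1}\nu_t^2+\frac{\rho}{\sigma^2}\sum_{t=1}^{\tau}\nu_t\nu_{t-1}\Big\}.$$
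This expression is unchanged when $(\rho,\sigma^2)$ becomes $(1/\rho,\sigma^2/\rho^2)$. If $\theta$ is also replaced by
$$\theta^*=\theta+\frac{v}{1-\beta\rho}-\frac{v}{1-\beta/\rho},$$
the conditional law of all the data is exactly the same. A confidence set with conditional coverage $1-\alpha$ at both parameter points must therefore contain the false value $\theta^*$ with probability at least $1-\alpha$.

When $\rho-1$ is of order $1/\tau$, the change in $\sigma^2$ is undetectable. The gap $\theta^*-\theta$ is of the order of the sampling error if $n$ is of order $\tau^2$. One might hope to remove the difficulty by ruling out explosive roots. We show that this does not restore a normal $t$-ratio, whereas later observations and non-Gaussian innovations both do.

## 3 Model and Probability Space

We observe $\nu_t=\rho\nu_{t-1}+\eta_t$ for $t\le\tau$ and one cross-section $y_1,\dots,y_n$ drawn at date $t_*$. The common shock is $\zeta_\tau=\nu_{t_*}/\sqrt\tau$, and $m=\tau-t_*$ observations follow it.

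**Condition 1.** Assume that

i) $\rho=1+\gamma/\tau$, $\nu_0=\sqrt\tau\,v_0$ for a constant $v_0$, and $t_*/\tau\to\upsilon\in[0,1]$.

ii) The $\eta_t$ are iid with a known density $f>0$, mean zero, variance one and a finite moment of order $2+\delta$ for some $\delta>0$.

iii) $\psi=-f'/f$ has bounded and continuous first and second derivatives.

The condition covers Gaussian, logistic and Student innovations, the last with more than two degrees of freedom. Integration by parts gives $E\psi(\eta)=0$, $E\eta\psi(\eta)=1$ and $E\psi'(\eta)=E\psi(\eta)^2$. Define
$$\lambda=E\psi(\eta)^2-1=E(\psi(\eta)-\eta)^2,$$
which vanishes if and only if $f$ is Gaussian. The process $\nu_{[\tau r]}/\sqrt\tau$ converges to the solution of
$$dV=\gamma V\,dr+dW,\qquad V(0)=v_0.\tag{1}$$
We write
$$\zeta=V(\upsilon),\qquad Q_-=\int_0^\upsilon V^2dr,\qquad Q_+=\int_\upsilon^1V^2dr,\qquad Q=Q_-+Q_+.$$

The parameter of interest is a scalar $\theta=\theta_0+h/\sqrt n$, and $P_{h,\gamma}$ denotes the law of the data.

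**Condition 2.** Assume that

i) Given the aggregate path, the $y_i$ are iid with a density that depends on $(\theta,\rho,\zeta_\tau)$, and $n/\tau^2\to\kappa\in(0,\infty)$.

ii) There are continuous functions $s(\cdot)>0$ and $B(\cdot)$ such that, with $b=\sqrt\kappa B$, the cross-sectional log likelihood ratio of $(h,\gamma)$ to $(0,0)$ is
$$\frac{uZ_n}{s(\zeta_\tau)}-\frac{u^2}{2s(\zeta_\tau)^2}+o_p(1),\qquad u=h-b(\zeta_\tau)\gamma,$$
under $P_{0,0}$. The law of $Z_n$ given the aggregate path converges to $N(0,1)$ in probability.

iii) $b(\zeta)\ne0$ almost surely.

Part (ii) is the local form of HKM's assumption that the cross-section alone does not identify $\rho$. In their notation $B=-A_{y,\theta}^{-1}A_{y,\rho}$. The rate in part (i) is the one at which both samples contribute to the error. In Section 2, $s=1$ and $B(v)=-\beta v/(1-\beta)^2$.

A $t$-ratio is a pair of possibly randomized statistics $\hat\theta$ and $\hat S>0$. Write $T_\tau=(\hat\theta-\theta)/\hat S$, and call $\Pi_\tau=1/(\sqrt n\hat S)$ its *precision*.

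Let $\Gamma$ be an interval of positive length. The $t$-ratio is **conditionally normal on $\Gamma$** if, for every $h\in\mathbb R$ and $\gamma\in\Gamma$,
$$(T_\tau,\zeta_\tau)\Rightarrow(T,\zeta)\ \text{ under }P_{h,\gamma},\qquad T\sim N(0,1)\text{ independent of }\zeta.$$
This is the $\mathcal C$-stable normality of HKM's stationary theory, written for a shock that depends on $\tau$.

## 4 An Information Bound Conditional on the Common Shock

For $y>0$ define $F_v(y)=(s(v)^2+b(v)^2/y)^{-1/2}$, and set $F_v(0)=0$. This is the Murphy–Topel precision when the time series carries information $y$ about $\gamma$. Let
$$I_\gamma(v)=E_\gamma\big[\lambda Q_-+(1+\lambda)Q_+\,\big|\,\zeta=v\big].\tag{2}$$

**Theorem 1.** *Assume that Conditions 1 and 2 hold and that a $t$-ratio is conditionally normal on some interval $\Gamma$ of positive length. Then, for every $(h,\gamma)\in\mathbb R^2$, $\Pi_\tau$ is tight under $P_{h,\gamma}$, and every subsequential limit $(\Pi,\zeta)$ of $(\Pi_\tau,\zeta_\tau)$ satisfies*
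$$E[\Pi\mid\zeta=v]\le F_v(I_\gamma(v))\quad\text{for almost every }v.$$

**Proof.** In Appendix A.2.

The unconditional information about $\gamma$ is $(1+\lambda)E_\gamma Q$. Conditioning on the single number $\zeta$ thus removes the Gaussian part of the entire history from the bound. This is so at every $\gamma$, even if $\Gamma$ is a short interval of negative values.

**Remark 1.** The initial condition matters. A Gaussian AR(1) started from its stationary law is reversible, and Theorem 2 below can then be applied to the reversed history. Theorem 1 constrains any method that is to be valid for a fixed initial value.

**Remark 2.** We take $\theta$ scalar to simplify notation. For a vector $\theta$ with cross-sectional information $J$ and target $a'\theta$, let $D$ be the derivative of the cross-sectional solution $\theta(\rho)$. Put $s^2=a'J^{-1}a$ and $B=a'D$. The proof is the same with $h'=h-2\gamma\sqrt\kappa D+dJ^{-1}a/s^2$ in (A.2).

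## 5 Asymptotic Inference

Let $\tilde\theta(r)$ be a cross-sectional estimator computed with $\rho$ set equal to $r$. Let $\mathcal F_t$ be the aggregate history up to date $t$.

**Condition 3.** Whenever $\hat\rho-\rho=o_p(1)$,
$$\tilde\theta(\hat\rho)-\theta=n^{-1/2}s_\tau\xi_n+B_\tau(\hat\rho-\rho)+o_p\big(n^{-1/2}+|\hat\rho-\rho|\big),$$
where

i) $s_\tau>0$ and $B_\tau$ are $\mathcal F_{t_*}$-measurable, and they and their reciprocals are $O_p(1)$.

ii) The law of $\xi_n$ given the aggregate path converges to $N(0,1)$ in probability.

iii) There are estimators with $\hat s/s_\tau\to_p1$ and $\hat B/B_\tau\to_p1$.

When imposed together with Conditions 1 and 2, this is required under each $P_{h,\gamma}$, with $s_\tau=s(\zeta_\tau)$ and $B_\tau=B(\zeta_\tau)$. It is the usual expansion of the maximum likelihood estimator. Part (ii) holds under random sampling given the shocks, as in Hahn, Kuersteiner and Mazzocco (2019). It is stronger than the martingale condition of HKM.

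### 5.1 Observations after the Cross-Section

Write $x_j=\nu_{t_*+j}$ and $e_j=\eta_{t_*+j}$. The following condition is much weaker than Condition 1.

**Condition 4.** Assume that

i) $n,m\to\infty$ at arbitrary relative rates and $\limsup|\rho|\le1$, where $\rho$ may vary with the sample size.

ii) $E[e_j\mid\mathcal F_{t_*+j-1}]=0$, and $E|e_j|^{2+\delta}$ is uniformly bounded for some $\delta>0$.

iii) $m^{-1}\sum_{j\le[mr]}E[e_j^2\mid\mathcal F_{t_*+j-1}]\to_p r\sigma^2$ for each $r\in[0,1]$, where $\sigma>0$ is a constant with a consistent estimator $\hat\sigma$.

With $\operatorname{sgn}(0)=1$, define
$$\Lambda_N=\sum_{j=1}^N|x_{j-1}|,\qquad\hat\rho_N=\frac1{\Lambda_N}\sum_{j=1}^N\operatorname{sgn}(x_{j-1})x_j,\qquad\hat r=\frac{\hat s}{\sqrt n\,|\hat B|\hat\sigma}.$$
We use the ordinary Murphy–Topel formula and change only the number of observations:
$$\hat N=\min\{N\ge1:N+\hat r^2\Lambda_N^2\ge m\},\qquad\hat\theta=\tilde\theta(\hat\rho_{\hat N}),\qquad\hat S^2=\frac{\hat s^2}{n}+\frac{\hat B^2\hat\sigma^2\hat N}{\Lambda_{\hat N}^2}.\tag{3}$$

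The rule gives the cross-sectional error a weight of about $(1-\hat N/m)^{1/2}$ in the $t$-ratio. That error then stands in for the $m-\hat N$ unused innovations, and the total variance is no longer random.

**Theorem 2.** *Assume that Conditions 3 and 4 hold. For the statistic (3), every $w\in\mathbb R$ and all uniformly bounded $\mathcal F_{t_*}$-measurable $g_\tau$,*
$$E[g_\tau e^{iwT_\tau}]-e^{-w^2/2}E[g_\tau]\to0.$$
*In particular, under Conditions 1–3 with $\ell=1-\upsilon>0$ and $\hat\sigma=1$, the statistic is conditionally normal on $\mathbb R$. Jointly with $\zeta_\tau$, its precision converges to*
$$\Pi^{(1)}=\frac{L(u^*)}{|b(\zeta)|\sqrt\ell}>0,\qquad L(u)=\int_\upsilon^{\upsilon+u}|V|\,dr,$$
*where $u^*$ solves $u+s(\zeta)^2L(u)^2/b(\zeta)^2=\ell$.*

**Proof.** In Appendix A.3.

The first statement holds along all sequences of roots in $[-1,1]$ and all histories that satisfy the two conditions. Normal critical values can therefore be used without knowing the degree of persistence. The cost is some inefficiency relative to least squares in stationary models.

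### 5.2 Non-Gaussian Innovations

Suppose that $\lambda>0$. Let $\hat\rho$ be the least squares estimator from the whole series and $H_\tau=\sum_{t=1}^\tau\nu_{t-1}^2$. Define
$$\tilde\rho=\hat\rho+\frac{\sum_{t=1}^\tau\nu_{t-1}\psi(\nu_t-\hat\rho\nu_{t-1})}{\lambda H_\tau},\qquad\hat\theta=\tilde\theta(\tilde\rho),\qquad\hat S^2=\frac{\hat s^2}n+\frac{\hat B^2}{\lambda H_\tau}.\tag{4}$$
The efficient one-step estimator would divide by $1+\lambda$. Dividing by $\lambda$ cancels the Gaussian part of the score.

**Theorem 3.** *Assume that Conditions 1–3 hold with $\lambda>0$. For every $\upsilon\in[0,1]$, the statistic (4) is conditionally normal on $\mathbb R$. Jointly with $\zeta_\tau$, its precision converges to $\Pi^{(2)}=F_\zeta(\lambda Q)>0$.*

**Proof.** In Appendix A.4.

### 5.3 Existence and Sharpness

Since $I_\gamma(v)=0$ when $\upsilon=1$ and $\lambda=0$, Theorems 1–3 give a complete criterion.

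**Corollary 1.** *Assume that Conditions 1–3 hold, and let $\Gamma$ be any interval of positive length. A $t$-ratio that is conditionally normal on $\Gamma$ and has $\sqrt n\hat S=O_p(1)$ exists if and only if $\upsilon<1$ or $f$ is not Gaussian. If $\upsilon=1$ and $f$ is Gaussian, every conditionally normal $t$-ratio has $\sqrt n\hat S\to_p\infty$.*

The next result shows that both weights in (2) are sharp. Set $\Pi^{(1)}=0$ if $\upsilon=1$ and $\Pi^{(2)}=0$ if $\lambda=0$. When $I_\gamma(v)>0$ and $b(v)\neq0$, let
$$\mathcal E_j=\frac{E_\gamma[\Pi^{(j)}\mid\zeta=v]}{F_v(I_\gamma(v))}.$$

**Theorem 4.** *Assume that Conditions 1–3 hold.*

*i) If $|\gamma|\le K$, then $\max(\mathcal E_1,\mathcal E_2)\ge c_K$, where $c_K>0$ depends only on $K$.*

*ii) If $\lambda=0$ and $v\ne0$, then $\mathcal E_1\to1$ as $\upsilon\to1$ with $\gamma$ and $v$ fixed.*

*iii) If $\upsilon=1$ and $\lambda>0$, then $\mathcal E_2\ge1/4$ for all $\gamma$, and $\mathcal E_2\to1$ as $|\gamma|\to\infty$.*

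**Proof.** In Appendix A.5.

With Gaussian innovations and a recent survey, the best attainable mean precision is therefore asymptotic to $|v|\sqrt{1-\upsilon}/|b(v)|$. It is governed by the short stretch of data after the survey.

## 6 Approximately Normal $t$-Ratios

Exact normality is a strong requirement, so we examine how much the negative result depends on it. Call a $t$-ratio **$\varepsilon$-normal on $\Gamma$** if, under each $P_{h,\gamma}$ with $\gamma\in\Gamma$, $T_\tau$ is tight and every subsequential limit satisfies
$$\sup_c|P(T\le c\mid\zeta)-\Phi(c)|\le\varepsilon\quad\text{a.s.}$$

**Theorem 5.** *Assume that Conditions 1 and 2 hold with $\upsilon=1$ and Gaussian $f$, and fix $K>0$. There are positive functions $C(v)$ and $\varepsilon_0(v)$, depending only on the model and $K$, with the following property. Take any $t$-ratio that is $\varepsilon$-normal on $\Gamma$, with $\varepsilon>0$, and any subsequential limit $(\Pi,\zeta)$ under a unit root $P_{h,0}$. For almost every $v$ with $\varepsilon\le\varepsilon_0(v)$:*

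*i) if $\Gamma=[-K,K]$, then $P(\Pi\le C(v)\varepsilon\mid\zeta=v)>1/2$;*

*ii) if $\Gamma=[-K,0]$, then $P(\Pi\le C(v)\varepsilon\log^2(1/\varepsilon)\mid\zeta=v)>1/2$.*

**Proof.** In Appendix A.6.

Under Condition 3, precision of order $\varepsilon$ is attained without estimating $\rho$ at all. Let $\omega=K\sqrt n|\hat B|/(\tau\varepsilon)$, draw an independent $\xi'\sim N(0,1)$, and set
$$\hat\theta=\tilde\theta(1)+\omega\xi'/\sqrt n,\qquad\hat S^2=(\hat s^2+\omega^2)/n.$$
Given $\zeta$, the limit of this ratio is normal with unit variance and a mean of absolute value at most $\varepsilon$. It is therefore $\varepsilon$-normal on $[-K,K]$.

The order in part (i) is thus sharp. At a unit root, the whole Gaussian history improves on this randomized rule by at most a constant factor. If explosive roots are excluded, the factor is at most of order $\log^2(1/\varepsilon)$. We do not know whether this power of the logarithm is the right one.

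## 7 Summary

Near a unit root, inference conditional on the common shock treats the past and the future of a cross-section differently. Later observations enter our bound in full, and earlier ones only through their departure from Gaussianity. A recent survey combined with a long Gaussian history is the one case of our model in which no root-$n$ conditionally normal $t$-ratio exists.

These results do not rule out conservative or unconditional procedures. We also leave open the exact efficiency constant outside the limits in Theorem 4, and the case of an unknown innovation density.

## Appendix

We suppress the argument $v$ of $s$, $b$ and $F$.

### A.1 Auxiliary Results

**Lemma 1.** *Assume that Conditions 1 and 2 hold. The sequences $P_{h,\gamma}$ are mutually contiguous. Let $R_\tau$ be a tight sequence of random vectors. Every subsequence has a further subsequence along which $(R_\tau,\zeta_\tau)$ converges under every $P_{h,\gamma}$.*

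*The limits can be represented on one space carrying $(R,V,Y,Z)$. For almost every $v$, the conditional law $P_v^{h,\gamma}$ given $\zeta=v$ has the following density with respect to $P_v=P_v^{0,0}$:*
$$\exp\Big(\frac{uZ}s-\frac{u^2}{2s^2}\Big)\cdot\frac{e^{-\gamma^2Q_-/2}}{E_ve^{-\gamma^2Q_-/2}}\cdot\exp\Big(\gamma U-\frac{\gamma^2}2(Q_++\lambda Q)\Big),\tag{A.1}$$
*where $u=h-b\gamma$ and $U=\int_\upsilon^1V\,dV+Y$. Moreover, $E_v^{h,\gamma}U=\gamma I_\gamma(v)$, and $\gamma\mapsto P_v^{h,\gamma}(A)$ is real analytic for each $h$ and each event $A$.*

**Proof.** Under $P_{0,0}$, a Taylor expansion shows that the time series log likelihood ratio is
$$\frac\gamma\tau\sum\nu_{t-1}\psi(\eta_t)-\frac{\gamma^2}{2\tau^2}\sum\nu_{t-1}^2\psi'(\eta_t)+O_p(\tau^{-1/2}).$$
The variables $\eta_t$ and $\psi(\eta_t)-\eta_t$ are uncorrelated. Their normalized partial sums converge to $(W,\sqrt\lambda W^\perp)$, where $W$ and $W^\perp$ are independent Brownian motions. The convergence is joint with that of the associated stochastic integrals (Kurtz and Protter, 1991, Theorem 2.2). The expansion therefore converges to
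$$\gamma\Big(\int_0^1V\,dV+Y\Big)-\frac{\gamma^2}{2}(1+\lambda)Q,\qquad Y=\sqrt\lambda\int_0^1V\,dW^\perp.$$
By Condition 2, $Z_n$ converges jointly to an independent standard normal $Z$.

The limit of the full likelihood ratio is positive. It has mean one, as one sees by integrating over $Z$ and $W^\perp$ and then applying Girsanov's theorem. This gives mutual contiguity. Choose a subsequence along which $R_\tau$ converges jointly with these variables. By Le Cam's third lemma, the limit under $P_{h,\gamma}$ is the limit under $P_{0,0}$ weighted by the limiting likelihood ratio (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).

By Itô's formula, $\int_0^\upsilon V\,dV=(\zeta^2-v_0^2-\upsilon)/2$. This term cancels when we condition on $\zeta$. The first and third factors of (A.1) have mean one given the path up to $\upsilon$, so (A.1) follows.

Under $P_v^{h,\gamma}$, $V$ is the process (1) conditioned on $V(\upsilon)=v$, and $Y$ given $V$ is $N(\gamma\lambda Q,\lambda Q)$. Hence $EU=\gamma E[Q_++\lambda Q]=\gamma I_\gamma(v)$.

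Finally, (A.1) is an exponential family in $(Z,U,Q_-,Q_+)$ whose natural parameter is a polynomial in $\gamma$. The variables $Q_\pm$ and $\int_\upsilon^1V\,dV$ are quadratic functionals of a Gaussian process, and $Y$ is conditionally normal. All four statistics therefore have exponential moments near zero under every $P_v^{h,\gamma}$. The natural parameter is thus interior, which gives analyticity (Lehmann and Romano, 2005, Theorem 2.7.1). ∎

### A.2 Proof of Theorem 1

**(a) Passage to the limit.** Let $T_\tau^h=(\hat\theta-\theta_0-h/\sqrt n)/\hat S=T^0_\tau-h\Pi_\tau$. By assumption and contiguity, $T_\tau^0$ and $T_\tau^1$ are tight, and so is their difference $\Pi_\tau$. Apply Lemma 1 to $R_\tau=(T^0_\tau,\Pi_\tau)$, and write $T^h=T^0-h\Pi$.

For almost every $v$, $T^h$ is standard normal under $P_v^{h,\gamma}$ for all $(h,\gamma)$ in a countable dense subset of $\mathbb R\times\Gamma$. Fix such a $v$. By Scheffé's lemma, $P_v^{h,\gamma}$ is continuous in total variation, so the property holds on all of $\mathbb R\times\Gamma$.

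For fixed $h$ and $c$, the analytic function $\gamma\mapsto P_v^{h,\gamma}(T^h\le c)$ equals $\Phi(c)$ on $\Gamma$, and hence everywhere. Thus $T^h\sim N(0,1)$ under $P_v^{h,\gamma}$ for all $(h,\gamma)\in\mathbb R^2$.

**(b) Reflection.** Fix $\gamma\ne0$ and $d\in\mathbb R$, and write $I=I_\gamma(v)$. Compare
$$P=P_v^{h,\gamma}\quad\text{with}\quad P'=P_v^{h',-\gamma},\qquad h'=h-2b\gamma+d.\tag{A.2}$$
In (A.1), $u$ changes by $d$, the second factor does not change, and the logarithm of the third factor changes by $-2\gamma U$. The Kullback–Leibler divergence is therefore
$$\mathrm{KL}(P\|P')=\frac{d^2}{2s^2}+2\gamma^2I.$$

**(c) The bound.** Let $\Delta=h'-h$, so that $T^{h'}=T^h-\Delta\Pi$. We use the entropy inequality
$$E_PG\le\mathrm{KL}(P\|P')+\log E_{P'}e^G$$
with $G=-t\operatorname{sgn}(\Delta)T^{h'}$ and $t>0$. The variable $T^h$ has mean zero under $P$, and $T^{h'}$ is standard normal under $P'$. Hence $t|\Delta|E_P\Pi\le\mathrm{KL}(P\|P')+t^2/2$. Optimizing over $t$ gives
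$$|d-2b\gamma|\,E_P\Pi\le\big(d^2/s^2+4\gamma^2I\big)^{1/2}.$$
The choice $d=-2\gamma Is^2/b$ yields
$$E_P\Pi\le\Big(\frac{I}{Is^2+b^2}\Big)^{1/2}=F(I).$$
The case $\gamma=0$ follows from Fatou's lemma, because (A.1) and $I_\gamma(v)$ are continuous in $\gamma$. ∎

### A.3 Proof of Theorem 2

Normalize $\sigma=1$ and take $\delta\le1$. Let
$$M_N=\sum_{j\le N}\operatorname{sgn}(x_{j-1})e_j,\qquad\bar e=\max_{j\le m}|e_j|,\qquad D^2=\hat N+\hat r^2\Lambda_{\hat N}^2\ge m.$$
Condition 4 implies the Lindeberg condition. Therefore $M_{[m\cdot]}/\sqrt m$ converges to Brownian motion, $\bar e=o_p(\sqrt m)$, and $m^{-1}\sum_{j\le[\epsilon m]}e_j^2\to_p\epsilon$ for each $\epsilon\in(0,1]$ (Billingsley, 1999, Theorem 18.2; Hall and Heyde, 1980, Theorem 2.23).

**(a) The overshoot is negligible.** Fix $\epsilon\in(0,1)$. Eventually $|e_j|\le|x_j|+2|x_{j-1}|$, so
$$3\Lambda_{[\epsilon m]}\ge\sum_{j<[\epsilon m]}|e_j|\ge\bar e^{-1}\sum_{j<[\epsilon m]}e_j^2.$$
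It follows that $\Lambda_{[\epsilon m]}/\sqrt m\to_p\infty$.

For fixed $k$, eventually $|\rho|^k\le2$. Then $|x_{N-1}|\le2|x_{N-1-i}|+2k\bar e$ for $1\le i\le k<N$. Averaging over $i$ gives $|x_{N-1}|\le2\Lambda_N/k+2k\bar e$. Since $k$ is arbitrary,
$$\max_{\epsilon m\le N\le m}|x_{N-1}|/\Lambda_N\to_p0.$$
By the minimality of $\hat N$, $D^2\le1+m(\Lambda_{\hat N}/\Lambda_{\hat N-1})^2$. Hence $D^2/m=1+o_p(1)$ on $\{\hat N\ge\epsilon m\}$. On the complement, $\hat N/m<\epsilon$ and $|M_{\hat N}|\le\max_{N\le\epsilon m}|M_N|$. Letting $\epsilon\to0$, we conclude that
$$\hat N/D^2=\hat N/m+o_p(1),\qquad M_{\hat N}/D=M_{\hat N}/\sqrt m+o_p(1).$$

**(b) Replacing $\hat N$ by a stopping time.** Define $N_0\le m$ as in (3), with $r=s_\tau/(\sqrt n|B_\tau|)$ in place of $\hat r$. This is a stopping time. Both criterion functions increase by at least one at each step. If $(1+\epsilon)^{-1}\le\hat r^2/r^2\le1+\epsilon$, it follows that $|\hat N-N_0|\le\epsilon m+1$. Thus $\hat N-N_0=o_p(m)$ and $M_{\hat N}-M_{N_0}=o_p(\sqrt m)$.

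**(c) Expansion.** We have $\hat\rho_{\hat N}-\rho=M_{\hat N}/\Lambda_{\hat N}$ and $\hat S=|\hat B|\hat\sigma D/\Lambda_{\hat N}$. Either $\hat N\ge m/2$ or $\hat r^2\Lambda_{\hat N}^2\ge m/2$, and $\hat r=o_p(1)$. In both cases $\Lambda_{\hat N}/\sqrt m\to_p\infty$, so $\hat\rho_{\hat N}$ is consistent.

Both $n^{-1/2}$ and $|\hat\rho_{\hat N}-\rho|$ are $O_p(\hat S)$, and $\hat s^2/(n\hat S^2)=1-\hat N/D^2$. Condition 3 and steps (a) and (b) now give
$$T_\tau=\sqrt{1-N_0/m}\;\xi_n+\operatorname{sgn}(B_\tau)M_{N_0}/\sqrt m+o_p(1).$$

**(d) Characteristic function.** Conditioning on the aggregate path,
$$E[g_\tau e^{iwT_\tau}]=e^{-w^2/2}E\Big[g_\tau\exp\Big(\frac{iw\operatorname{sgn}(B_\tau)M_{N_0}}{\sqrt m}+\frac{w^2N_0}{2m}\Big)\Big]+o(1).\tag{A.3}$$
Let $G_j=m^{-1}\sum_{i\le j}E[e_i^2\mid\mathcal F_{t_*+i-1}]$. By monotonicity, $\max_j|G_j-j/m|\to_p0$. Since $G_j$ is predictable,
$$N_1=\min\big(N_0,\max\{j\le m:G_j\le2\}\big)$$
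is a stopping time. It equals $N_0$ with probability tending to one.

The process $X_j=\exp(iw\operatorname{sgn}(B_\tau)M_j/\sqrt m+w^2G_j/2)$ is bounded by $e^{w^2}$ for $j\le N_1$. On $\{j\le N_1\}$, a Taylor expansion and Jensen's inequality give
$$\big|E[X_j-X_{j-1}\mid\mathcal F_{t_*+j-1}]\big|\le Cm^{-1-\delta/2}E\big[|e_j|^{2+\delta}\mid\mathcal F_{t_*+j-1}\big].$$
Summing over $j$ yields $E[g_\tau X_{N_1}]=E[g_\tau]+O(m^{-\delta/2})$. The expectation on the right of (A.3) is $E[g_\tau X_{N_1}]+o(1)$, which proves the first claim.

**(e) Precision.** Under Conditions 1–3, $\tau^{-3/2}\Lambda_{[\tau u]}\Rightarrow L(u)$ and $\tau^2\hat r^2\Rightarrow s^2/b^2$ jointly. The function $u+s^2L(u)^2/b^2$ is continuous and strictly increasing, so $\hat N/\tau\Rightarrow u^*>0$. By (a), $D^2/\tau\to_p\ell$. Therefore $\Pi_\tau=\Lambda_{\hat N}/(\sqrt n|\hat B|D)\Rightarrow\Pi^{(1)}$. ∎

### A.4 Proof of Theorem 3

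We have $\hat\rho-\rho=\sum\nu_{t-1}\eta_t/H_\tau=O_p(\tau^{-1})$. In addition, $\sum|\nu_{t-1}|^3=O_p(\tau^{5/2})$, and the martingale $\sum\nu_{t-1}^2(\psi'(\eta_t)-1-\lambda)$ is $O_p(\tau^{3/2})$. A second order expansion of $\psi$ therefore gives
$$\sum\nu_{t-1}\psi(\nu_t-\hat\rho\nu_{t-1})=\sum\nu_{t-1}\psi(\eta_t)-(1+\lambda)\sum\nu_{t-1}\eta_t+o_p(\tau).$$
It follows that
$$\tau(\tilde\rho-\rho)=\frac{\tau\sum\nu_{t-1}(\psi(\eta_t)-\eta_t)}{\lambda H_\tau}+o_p(1)\Rightarrow\frac{\int_0^1V\,dW^\perp}{\sqrt\lambda\,Q},$$
where $W^\perp$ is independent of $V$. Given $V$, this limit is $N(0,1/(\lambda Q))$.

By Condition 3, $\sqrt n(\hat\theta-\theta)$ has a limit that is $N(0,s^2+b^2/(\lambda Q))$ given $V$. Jointly, $n\hat S^2\Rightarrow s^2+b^2/(\lambda Q)$. The limit of $T_\tau$ is thus standard normal and independent of $V$. ∎

### A.5 Proof of Theorem 4

Expectations are conditional on $\zeta=v$. We use the inequality $F(ty)\ge\min(1,\sqrt t)F(y)$.

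The process $V$ is Gaussian. Write its Karhunen–Loève coordinates as $\mu_j+\sqrt{\omega_j}\xi_j$, with $\xi_j$ iid $N(0,1)$ and $\omega_1\ge\omega_2\ge\dots$. Then $EQ=\sum(\mu_j^2+\omega_j)$ and
$$\operatorname{Var}Q=2\sum\omega_j^2+4\sum\omega_j\mu_j^2\le\min\{2(EQ)^2,\ 4\omega_1EQ\}.$$
For $\lambda>0$ this gives
$$\frac{E\Pi^{(2)}}{F(\lambda EQ)}\ge E\min\Big(1,\frac Q{EQ}\Big)\ge1-\frac{\sqrt{\operatorname{Var}Q}}{2EQ}\ge1-\frac1{\sqrt2}>\frac14.\tag{A.4}$$

**Part (iii).** Here $I_\gamma(v)=\lambda EQ$, so (A.4) gives the first claim. The law of $V$ is that of a Brownian bridge weighted by $e^{-\gamma^2Q/2}$, so $\omega_j=(\pi^2j^2+\gamma^2)^{-1}$. Hence
$$\operatorname{Var}Q/(EQ)^2\le4\omega_1\Big/\sum\omega_j\to0\quad\text{as }|\gamma|\to\infty.$$
Since $F$ is concave, $\mathcal E_2\le1$, and (A.4) gives $\mathcal E_2\to1$.

**Part (i).** Suppose that $\ell>0$. If $u^*\ge\ell/2$, then $L(u^*)\ge L(\ell/2)$. Otherwise $s^2L(u^*)^2/b^2\ge\ell/2$. With $A=\int_\upsilon^{\upsilon+\ell/2}V\,dr$, we obtain
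$$\Pi^{(1)}\ge\min\Big\{\frac{|A|}{|b|\sqrt\ell},\ \frac1{\sqrt2\,s}\Big\}.$$
The solution of (1) satisfies, for $|\gamma|\le K$,
$$EA^2\ge e^{-2K}\Big(\frac{v^2\ell^2}{4}+\frac{\ell^3}{24}\Big),\qquad EQ_+\le e^{2K}\Big(v^2\ell+\frac{\ell^2}{2}\Big).$$
Thus $EA^2\ge e^{-4K}\ell\,EQ_+/12$.

Since $A$ is Gaussian, $EA^4\le3(EA^2)^2$, and the Paley–Zygmund inequality gives $P(A^2\ge EA^2/4)\ge3/16$. Because $F(y)\le\min(1/s,\sqrt y/|b|)$, it follows that $E\Pi^{(1)}\ge c_K'F(EQ_+)$ for a constant $c_K'>0$.

Finally, $I_\gamma(v)=EQ_++\lambda EQ$, so one of $F(EQ_+)$ and $F(\lambda EQ)$ is at least $F(I_\gamma(v))/\sqrt2$. Together with (A.4), this proves the claim.

**Part (ii).** The process $V(\upsilon+\cdot)$ solves (1) started at $v$, whatever the value of $\upsilon$. As $\ell\to0$, we have $u^*/\ell\to1$ and $\Pi^{(1)}/\sqrt\ell\to|v/b|$ almost surely. This ratio is bounded by the supremum of that process over a unit interval, divided by $|b|$, so its mean also converges. Since $I_\gamma(v)/\ell\to v^2$, we also have $F(I_\gamma(v))/\sqrt\ell\to|v/b|$. ∎

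### A.6 Proof of Theorem 5

Arguing as in step (a) of Appendix A.2, we have, for almost every $v$,
$$\sup_c|P_v^{h,\gamma}(T^h\le c)-\Phi(c)|\le\varepsilon\quad\text{for all }(h,\gamma)\in\mathbb R\times\Gamma.\tag{A.5}$$
The extension from a dense set is valid because this inequality is preserved under weak convergence. Since $\upsilon=1$ and $\lambda=0$, the density (A.1) depends only on $(h-b\gamma,\gamma^2)$.

**(a) A two-point bound.** Suppose that (A.5) holds with a constant $\varepsilon'\le1/100$ at $\gamma=\pm\gamma_1$ and all $h$, where $\gamma_1>0$. Let
$$P=P_v^{h+b\gamma_1,\gamma_1}=P_v^{h-b\gamma_1,-\gamma_1},\qquad G=2|b|\gamma_1\Pi,\qquad T_-=T^h-G/2.$$
Under $P$, the distribution functions of both $T_-$ and $T_-+G$ are within $\varepsilon'$ of $\Phi$. Hence $P(T_-\le c<T_-+G)\le2\varepsilon'$ for each $c$. Integrating over $c\in[-2,3]$ gives
$$E_P\big[\min(1,G)1\{|T_-|\le2\}\big]\le10\varepsilon'.$$
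By Markov's inequality, $P(G>100\varepsilon')\le P(|T_-|>2)+0.1<0.2$.

The laws $P$ and $P_v^{h,0}$ differ only through the second factor of (A.1). Their total variation distance is therefore below $0.2$ whenever $\gamma_1\le\gamma_0$, for some $\gamma_0>0$ depending only on $v$ and $v_0$. For such $\gamma_1$,
$$P_v^{h,0}\Big(\Pi>\frac{50\varepsilon'}{|b|\gamma_1}\Big)<0.4.\tag{A.6}$$
Part (i) follows with $\varepsilon'=\varepsilon$ and $\gamma_1=\min(K,\gamma_0)$.

**(b) Extrapolation past the unit root.** Fix $h$ and $c$, and let $k(\gamma)=P_v^{h,\gamma}(T^h\le c)-\Phi(c)$. With $Z'=Z-h/s$,
$$\frac{dP_v^{h,\gamma}}{dP_v^{h,0}}=\exp\Big(-\frac{b\gamma Z'}s-\frac{b^2\gamma^2}{2s^2}\Big)\frac{e^{-\gamma^2Q/2}}{E_ve^{-\gamma^2Q/2}}.$$
The law of $(Z',Q)$ under $P_v^{h,0}$ does not depend on $h$ and has exponential moments near zero. Hence there are $R\in(0,K]$ and $C_1$ such that $k$ extends holomorphically to the disc $|\gamma|\le2R$ with $|k|\le C_1$. Neither constant depends on $h$, $c$ or the $t$-ratio.

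Let $q=\lceil\log_2(1/\varepsilon)\rceil$, and let $k_q$ be the Taylor polynomial of $k$ of degree $q$. Cauchy's estimates give $|k-k_q|\le C_1\varepsilon$ on $|\gamma|\le R$. By (A.5), $|k_q|\le(1+C_1)\varepsilon$ on $[-R,0]$.

A polynomial of degree $q$ bounded by one on $[-1,1]$ is bounded at $1+x$, for $x\ge0$, by the Chebyshev polynomial there, and hence by $e^{q\sqrt{2x}}$. At $\gamma_1=R/q^2$ this gives $|k_q(\gamma_1)|\le e^2(1+C_1)\varepsilon$.

Thus (A.5) holds at $\pm\gamma_1$ with $\varepsilon'=C_2\varepsilon$, where $C_2=C_1+e^2(1+C_1)$. For small $\varepsilon$ we have $\varepsilon'\le1/100$ and $\gamma_1\le\gamma_0$. The threshold in (A.6) is then $50C_2\varepsilon q^2/(|b|R)$, which proves part (ii). ∎
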